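# Piecewise linear Morita theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real representations of a finite group, together with their equivariant piecewise linear maps, form a category that is motivated by equivariant neural networks. We classify all functors between such categories that send zero to zero, assuming neither additivity nor continuity. They come from bisets and from one further operation, deleting the biases of a network. In particular, the category determines the group and has no tensor product. We also show that the monoid of piecewise linear endomorphisms of one faithful representation determines both the group and the representation.

## 1. Introduction

Representation theorists constantly make new representations out of old ones. They restrict and induce, take invariants, extract isotypic components, and form tensor and exterior powers. These constructions are useful because they are functors, so that they apply to maps as well as to spaces.

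Gibson, Tubbenhauer and Williamson [GTW] proposed studying equivariant neural networks through the category $\mathcal{R}ep^{pl}(G)$. Its objects are the real representations of a finite group $G$, and its morphisms are the equivariant piecewise linear (PL) maps. They showed that Schur's lemma fails badly there, and that nonzero morphism spaces are enormous.

We ask *which constructions survive in this category, and how much of $G$ it remembers*. It turns out that the abundance of morphisms makes the category very rigid.

### 1.1. What we prove

Let us start with an example. Take a convolutional network

$$f(x)=A_2\,\mathsf{ReLU}(A_1x+b_1)+b_2$$

on signals of period $n$, so that $G$ is cyclic of order $n$. Here are four things that one can do with it:

- forget part of the symmetry;
- evaluate it only on signals of some period dividing $n$;
- run several copies in parallel, and let another group permute the copies;
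- delete the biases $b_1,b_2$.

Each operation can be carried out layer by layer, and yet its result depends only on the function $f$. For the last one, this is because the result is $\lim_{t\to0^+}tf(x/t)$. So all four are functors.

Our first theorem says that *there is nothing else*. Every functor $\mathcal{R}ep^{pl}(G)\to\mathcal{R}ep^{pl}(H)$ that sends $0$ to $0$ has the form

$$V\longmapsto\{G\text{-equivariant maps }B\to V\}$$

for a finite $(G,H)$-biset $B$, with the biases deleted on some orbits of $B$.

The main point is that such a functor automatically preserves direct sums. For linear maps this is false, as $V\mapsto V\otimes V$ shows. It is also false for smooth maps: let $f$ act on $V\oplus(V\otimes V)$ by $(x,\tau)\mapsto(f(x),(Df_x)^{\otimes2}\tau)$.

Our second theorem is a counterpart of Schur's lemma. The linear endomorphisms of a simple representation form $\mathbb R$, $\mathbb C$ or $\mathbb H$, and so say almost nothing about it. The PL endomorphisms of any representation $V$, viewed only as a monoid under composition, determine the image of $G$ in $\mathsf{GL}(V)$ up to linear conjugacy.

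### 1.2. Main contributions

(i) We classify the functors that send $0$ to $0$. See Theorem 2.3.2.

(ii) We deduce that $\mathcal{R}ep^{pl}(G)$ determines $G$ and has no tensor product. We also characterize permutation representations without reference to a basis or an activation function. See Section 2.6.

(iii) We recover a faithful representation, and its group, from its PL endomorphism monoid. See Theorem 3.1.1.

(iv) We show that (iii) fails for invertible PL maps and for continuous maps. See Section 4.

### 1.3. Related work

The work of [GTW] has been extended to compact groups by Aiello [Ai], and refined by a grading by Shayestehfar [Sh]. These papers study the maps between given representations. That componentwise activations lead to permutation representations is shown in [PDLS] and [GTW]. The corresponding fact for vector lattices is in [dJW].

The model for Theorem 2.3.2 is the Eilenberg–Watts theorem [Wa]. Its closest nonlinear relatives are the classification of product preserving functors on smooth manifolds by Eck, Kainz–Michor and Luciano (see [KMS, Chapter VIII]), and Zarichnyi's theorem that multiplicative normal functors on compact spaces are power functors (see [TZ]). All of these assume that products are preserved. From the smooth theory we take the idea of viewing $F(\mathbb R)$ as an algebra, and from Shchepin's theory of normal functors the idea of the support of a point.

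Recovering a space from its monoid of self-maps is a classical theme, see [Ma] and [AK]. Rubin and Rybicki [RR] study groups of equivariant homeomorphisms of manifolds with one orbit type. The last step of Theorem 3.1.1(b), from PL conjugacy to linear conjugacy, is a theorem of de Rham and Rothenberg. We are not aware of an earlier version of Theorem 2.3.2 or of Theorem 3.1.1(a).

## 2. Functors on piecewise linear representations

### 2.1. Polyhedra and vector lattices crash course

Groups are finite, and representations are real and finite dimensional. The regular representation is $R=\mathsf{Fun}(G,\mathbb R)$, with $(g\cdot r)(a)=r(g^{-1}a)$.

A *polyhedron* is a finite union of sets, each cut out by finitely many non-strict affine inequalities. It may be unbounded or have empty interior. A map between polyhedra is *PL* if its graph is a polyhedron. Equivalently, its source is a finite union of convex polyhedra on which it is affine. For vector spaces this is the notion used in [GTW].

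PL maps are continuous, and those defined on a vector space are Lipschitz. Images and preimages of polyhedra are polyhedra, taking images does not raise dimension, and the inverse of a PL bijection is PL. A map is *homogeneous* if it commutes with positive scalars.

A *vector lattice* is an ordered real vector space in which any two elements have a maximum. Vector lattices are defined by identities in addition, scalar multiplication and $\max$, so one can form quotients by congruences. Our main example is the space $\mathrm{PL}(V)$ of PL functions $V\to\mathbb R$. Elements $a,b\ge 0$ are *disjoint* if $\min(a,b)=0$. A vector lattice is *Archimedean* if there are no $a,b>0$ with $kb\le a$ for all integers $k$.

We use three facts.

**(F1)** Every PL function on a vector space is a finite expression $\max_i\min_j(\lambda_{ij}+c_{ij})$, with $\lambda_{ij}$ linear and $c_{ij}$ constant [Ov].

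**(F2)** An Archimedean vector lattice with no infinite set of pairwise disjoint positive elements is isomorphic to some $\mathbb R^m$, ordered coordinatewise [LZ, §26].

**(F3)** A homogeneous PL map can take arbitrary prescribed values on finitely many nonzero vectors that lie on distinct rays.

To see (F3), let $\Omega$ be a finite set of unit vectors in a Euclidean space. For $v\in\Omega$ put

$$\ell_v(x)=c_v\max\Big(0,\min_{z\in(\Omega\cup\{0\})\setminus\{v\}}\langle x,v-z\rangle\Big),\tag{1}$$

with $c_v>0$ chosen so that $\ell_v(v)=1$. The open convex cones $\{\ell_v>0\}$ are pairwise disjoint, and (F3) follows.

### 2.2. Two rigidity lemmas

**Lemma 2.2.1.** *Let $\phi$ be a homeomorphism from $[0,\infty)$ onto a polyhedron. If $\phi\sigma\phi^{-1}$ is PL for every PL bijection $\sigma$ of $[0,\infty)$, then $\phi$ is PL.*

*Proof.* The image is a polygonal half-line. Parametrizing it by arc length, we may assume that $\phi$ is an increasing homeomorphism of $[0,\infty)$.

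Fix $t\ge0$ and put $\psi(s)=\phi(t+s)-\phi(t)$. Given $\lambda>0$, choose $\sigma$ with $\sigma(t+s)=t+\lambda s$ for $s\geq0$. The hypothesis gives a constant $c(\lambda)$ with $\psi(\lambda s)=c(\lambda)\psi(s)$ for all small $s>0$. The function $c$ is multiplicative and strictly increasing, so $c(\lambda)=\lambda^\alpha$ with $\alpha=\alpha(t)>0$. Near $-\infty$, the continuous function $r\mapsto e^{-\alpha r}\psi(e^r)$ has the incommensurable periods $\log2$ and $\log3$, so it is constant there. Thus $\psi(s)$ is a positive multiple of $s^\alpha$ for small $s$.

Consequently $\phi$ has a positive derivative at every $t'$ slightly larger than $t$. This forces $\alpha(t')=1$, so $\phi$ is affine just to the right of $t'$, which in turn forces $\alpha(t)=1$. The same argument applies to the left of any $t>0$. Hence $\phi$ is affine away from a locally finite set $D$ of break points.

Finally, let $a\in\{1,\sqrt2\}$ and choose $\sigma$ with $\sigma(t)=t+a$ for large $t$. Then $\phi(t+a)$ is an affine function of $\phi(t)$ for large $t$. So near $+\infty$ the set $D$ has periods $1$ and $\sqrt2$. Being locally finite, it is finite. ∎

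**Lemma 2.2.2.** *Let $\eta\colon\mathbb R^N\to\mathbb R^N$ be PL, and locally injective outside a closed semialgebraic set $\Sigma$ of codimension at least three. Then $\eta$ is bijective.*

*Proof.* Every full dimensional affine piece of $\eta$ is invertible, so $\eta$ is proper and has finite fibers. The sets $D=\eta(\Sigma)$ and $\eta^{-1}(D)$ are closed and semialgebraic of codimension at least three. By general position their complements are connected and simply connected.

By invariance of domain, $\eta$ is a proper local homeomorphism between these complements. It is therefore a covering map, and hence a homeomorphism between them. In particular the image of $\eta$ is dense as well as closed, so $\eta$ is onto.

Now choose disjoint open neighborhoods of the preimages of a point $y$. By properness, their union contains $\eta^{-1}(O)$ for a small ball $O$ around $y$. The set $\eta^{-1}(O\setminus D)\cong O\setminus D$ is connected and meets each of these neighborhoods. So there is only one preimage. ∎

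### 2.3. Bisets and biases

For a PL map $f$ between vector spaces, put

$$f_t(v)=tf(v/t)\quad(t>0),\qquad f_0=\lim_{t\to0^+}f_t.$$

In (F1), this replaces $c_{ij}$ by $tc_{ij}$. So the limit is uniform and $f_0$ is PL. For every $t\ge0$, the operation $f\mapsto f_t$ respects composition and equivariance, and it fixes homogeneous maps.

**Definition 2.3.1.** A *marked $(G,H)$-biset* $(B,u)$ is a finite set $B$ with commuting left $G$- and right $H$-actions, together with an invariant function $u\colon B\to\{0,1\}$. It defines a functor $F_{B,u}\colon\mathcal{R}ep^{pl}(G)\to\mathcal{R}ep^{pl}(H)$ by

$$F_{B,u}(V)=\{x\colon B\to V\mid x(gb)=g\cdot x(b)\},\qquad(h\cdot x)(b)=x(bh),$$

$$\big(F_{B,u}(f)x\big)(b)=f_{u(b)}\big(x(b)\big).$$

For $u=1$ these functors include restriction, induction, inflation and taking invariants, see [Bo] for the calculus of bisets.

**Theorem 2.3.2 (Control by bisets).** *Let $F\colon\mathcal{R}ep^{pl}(G)\to\mathcal{R}ep^{pl}(H)$ be any functor with $F(0)=0$. Then $F\cong F_{B,u}$ for a marked biset $(B,u)$, which is unique up to isomorphism.*

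Most of the work is already needed when both groups are trivial.

### 2.4. The trivial group

In this section $G=H=1$. We write $f_*=F(f)$, and $F_{m,u}$ for the functor attached to $B=\{1,\dots,m\}$.

The idea is that a point of $F(V)$ behaves like a finite configuration of vectors in $V$. We first construct the vector lattice of functions on this configuration. We then show that moving one largest configuration around sweeps out the whole functor.

Fix $\xi\in F(V)$, and for $a\in\mathrm{PL}(V)$ put

$$j(a)=(\mathrm{id},a)_*\xi\in F(V\oplus\mathbb R).$$

For $q\in\mathrm{PL}(V\oplus\mathbb R)$, the map $\hat q(v,t)=(v,q(v,t))$ satisfies $\hat q_*j(a)=j(q\circ(\mathrm{id},a))$. Taking $q$ to be $t+c(v)$, $\lambda t$ and $\max(t,c(v))$ shows that the relation $j(a)=j(a')$ is a congruence. Let $A_\xi$ be the quotient vector lattice, and write $[a]$ for the class of $a$.

Thus $j$ induces an injection $j\colon A_\xi\to F(V\oplus\mathbb R)$, and the formula for $\hat q_*$ gives:

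**(A)** Every self-map of $A_\xi$ that is built from the variable and fixed elements by vector lattice operations is, via $j$, the restriction of a PL self-map of $F(V\oplus\mathbb R)$.

Next, a PL map $f=(f^1,\dots,f^k)\colon V\to W=\mathbb R^k$ is the composite of $(\mathrm{id},f^i)$ and a map that involves only the other coordinates of $f$. Changing one coordinate at a time, we get:

**(B)** The point $f_*\xi$ depends only on the class $[f]\in A_\xi\otimes W$.

Applying (B) to the map $(f,a\circ f)$, for $a\in\mathrm{PL}(W)$, we get:

**(C)** If $[a\circ f]=0$ in $A_\xi$, then $[a]=0$ in $A_{f_*\xi}$. So $A_{f_*\xi}$ is a quotient of the image of the map $\mathrm{PL}(W)\to A_\xi$, $a\mapsto[a\circ f]$.

**Claim 1.** *We have $A_\xi\cong\mathbb R^m$ with $m\le\dim F(V\oplus\mathbb R)$.*

*Proof of Claim 1.* Suppose that $0<kb\le a$ in $A_\xi$ for all $k\ge1$. For $s\in\mathbb R$, the map $x\mapsto\min(|x-sa|,b)$ sends $sa$ to $0$, and sends $ta$ to $b$ for all $t\ne s$. By (A), the set $j(\mathbb Ra)$ is discrete. A Euclidean space has no uncountable discrete subset, so $A_\xi$ is Archimedean.

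Let $a_1,\dots,a_m>0$ be pairwise disjoint. Put

$$Q_k=j\big(\{t_1a_1+\dots+t_ka_k\mid0\le t_i\le1\}\big),$$

and let $\delta_k$ be the least dimension of a polyhedron containing $Q_k$. Consider the slices of $Q_k$ on which $t_k$ is constant. By (A), each slice is carried onto $Q_{k-1}$ by a PL map, so any polyhedron containing it has dimension at least $\delta_{k-1}$. The slices lie in distinct fibers of a PL map extending $x\mapsto\min(x,a_k)$. However, a PL map on a polyhedron of dimension $\delta$ has only finitely many fibers of dimension $\delta$. Hence $\delta_k>\delta_{k-1}$, and so $m\le\dim F(V\oplus\mathbb R)$. Now apply (F2). □

Choose the isomorphism so that $u=[1]$ lies in $\{0,1\}^m$. By (B) there are maps of sets

$$\eta_W\colon W^m=A_\xi\otimes W\to F(W),\qquad[f]\mapsto f_*\xi.$$

The map $\mathrm{PL}(V)\to\mathbb R^m$ is a homomorphism sending $1$ to $u$. So (F1) gives, for every PL map $g\colon W\to W'$,

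$$g_*\circ\eta_W=\eta_{W'}\circ F_{m,u}(g).\tag{2}$$

Call $x=(x_1,\dots,x_m)\in W^m$ *generic* if the $x_b$ are nonzero and pairwise linearly independent.

**Claim 2.** *Let $x$ be generic and $\zeta=\eta_W(x)$. Then $\dim A_\zeta=m$. Moreover, a homogeneous $a\in\mathrm{PL}(W)$ is zero in $A_\zeta$ if and only if $a(x_b)=0$ for all $b$.*

*Proof of Claim 2.* Write $x=[f]$. By (F3) there is a homogeneous $g\colon W\to V$ with $[g\circ f]=[\mathrm{id}]$, and then $g_*\zeta=\xi$. Using (C) for $f$ and for $g$ gives $\dim A_\zeta=m$. By (C) and a comparison of codimensions, the kernel of $\mathrm{PL}(W)\to A_\zeta$ equals that of $a\mapsto[a\circ f]$. For homogeneous $a$ we have $[a\circ f]=(a(x_b))_b$. □

Taking $W=\mathbb R^2$ shows that $\dim A_\xi\le\dim F(\mathbb R^3)$ for all $V$ and $\xi$. Let $n$ be the largest value of $\dim A_\xi$, and call $\xi$ *maximal* if it attains this value. By Claim 2, the space $F(W)$ contains maximal points whenever $\dim W\ge2$.

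The maximal points form an open set. Indeed, let $\xi$ be maximal and lift the standard basis $e_b$ of $A_\xi$ to functions $\tilde a_b$. The functions $a_b=\max(0,\tilde a_b-\sum_{c\ne b}|\tilde a_c|)$ are pairwise disjoint lifts. The conditions $(\mathrm{id},a_b)_*\zeta\ne(\mathrm{id},0)_*\zeta$ are open in $\zeta$, hold at $\xi$, and imply $\dim A_\zeta\ge n$.

From now on $\xi\in F(V)$ is maximal.

**Claim 3.** *The map $[f]\mapsto(\mathrm{id},f)_*\xi$ is a PL bijection from $W^n$ onto the fiber of $F(V\oplus W)\to F(V)$ over $\xi$. In particular, $\eta_W$ is PL.*

*Proof of Claim 3.* Let $p\colon V\oplus W\to V$ be the projection, and suppose that $p_*\zeta=\xi$. By (C) and maximality, the map $\mathrm{PL}(V)\to A_\zeta$, $a\mapsto[a\circ p]$, is onto. So the projection to $W$ has the same class in $A_\zeta\otimes W$ as some $f\circ p$. Then (B) gives

$$\zeta=(p,f\circ p)_*\zeta=(\mathrm{id},f)_*\xi.$$

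Our map is therefore onto.

For $W=\mathbb R^k$, denote the map by $j_k$ and the fiber by $Y_k$. Thus $Y_k$ is a polyhedron, and $j_1=j\colon\mathbb R^n\to Y_1$ is bijective. The $k$ projections $V\oplus\mathbb R^k\to V\oplus\mathbb R$ induce a PL map $\pi\colon Y_k\to Y_1^k$ with $\pi\circ j_k=j\times\dots\times j$. Hence $j_k$ and $\pi$ are bijective, and it remains to show that $j$ is PL.

The addition that $Y_1$ inherits from $A_\xi$ is PL. Indeed, it is $\pi^{-1}\colon Y_1^2\to Y_2$ followed by the map induced by $(v,s,t)\mapsto(v,s+t)$. Negation is PL by (A). So it suffices to show that $\phi(t)=j(te_b)$ is PL for $t\ge0$.

The line $\mathbb Re_b$ is the zero set of $x\mapsto\min(|x|,\sum_{c\ne b}e_c)$. By (A), the set $\Lambda=\phi(\mathbb R)\subset Y_1$ is a polyhedron. Every PL map $\sigma\colon\mathbb R\to\mathbb R$ is a linear combination of $1$, $t$ and functions $\max(t,t_i)$. By (A) again, $\phi\sigma\phi^{-1}$ is a PL self-map of $\Lambda$.

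Taking images of these maps, we see that $\phi$ sends closed half-lines to closed sets. So $\phi^{-1}$ is continuous. The infinite polyhedron $\Lambda$ contains a segment, which $\phi^{-1}$ maps homeomorphically onto an interval. Thus $\phi$ is continuous on an interval and, taking $\sigma$ to be a translation, everywhere. Lemma 2.2.1 now applies. □

**Claim 4.** *The map $\eta_W$ is injective near every generic point.*

*Proof of Claim 4.* Suppose that $x,x'$ are close to the same generic point and that $\eta_W(x)=\eta_W(x')$. By Claim 2 and (F3), their entries span the same set of rays. By closeness, $x'=\alpha x$ for a positive diagonal matrix $\alpha=(\alpha_b)$.

Any $y\in(V\oplus\mathbb R)^n$ is the image of $x$ under a homogeneous PL map. So (2) shows that $\eta=\eta_{V\oplus\mathbb R}$ satisfies $\eta\circ\alpha=\eta$. Take $y=([\mathrm{id}],0)$ and $y'=([\mathrm{id}],e_b)$, which differ only in the $b$th entry. Since $\eta$ is Lipschitz, there is a constant $C$ with

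$$0<\|j(e_b)-j(0)\|=\|\eta(\alpha^ky')-\eta(\alpha^ky)\|\le C\alpha_b^k\qquad\text{for all }k\in\mathbb Z.$$

Hence $\alpha_b=1$ for all $b$. □

**Claim 5.** *If $\dim W\ge2$, then $\dim F(W)=n\dim W$.*

*Proof of Claim 5.* Claims 3 and 4 give the inequality $\ge$. For the other one, put $X=F(W)$ and let $X^\circ$ be its nonempty open set of maximal points. Let $p,q\colon F(W\oplus W)\to X$ be induced by the two projections, and let $s\colon X\to F(W\oplus W)$ be induced by $w\mapsto(w,0)$. Then $ps=\mathrm{id}$. The map $qs$ is constant, because it factors through $F(0)=0$.

Cover $F(W\oplus W)$ by finitely many full dimensional convex polyhedra on which $q$ is affine. One of them, say $C$, contains $s(O)$ for a ball $O\subset X^\circ$ on which $s$ is affine. So the linear part of $q|_C$ has a kernel of dimension at least $\dim X$. Consequently, the fiber of $q$ through any interior point of $C$ has dimension at least $\dim X$.

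The open set $p^{-1}(X^\circ)$ meets $C$, so it contains an interior point $\zeta$ of $C$. By Claim 3, applied to the maximal point $p(\zeta)$, the fiber of $p$ through $\zeta$ is continuously parametrized by $W^n$. Generic parameters are dense, and by Claim 2 the map $q$ sends the corresponding points to maximal points. Moving $\zeta$ slightly, we may therefore assume that $q(\zeta)$ is maximal. By Claim 3, with the summands swapped, the fiber of $q$ through $\zeta$ has dimension $n\dim W$. □

*Proof of Theorem 2.3.2 (existence, for trivial groups).* Let $\dim W\ge4$. The non-generic points of $W^n$ form an algebraic set of codimension at least $\dim W-1\ge3$. By Claims 3–5 and Lemma 2.2.2, the map $\eta_W$ is a PL bijection. Smaller spaces are retracts of such $W$, so by (2) the same holds for them. Thus $\eta\colon F_{n,u}\to F$ is an isomorphism. ∎

### 2.5. General groups

Direct sums are the products in $\mathcal{R}ep^{pl}(G)$. Consider the following *basic morphisms*:

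- addition and the pointwise maximum, $R^2\to R$;
- the scalars and the right translations $(\rho_ar)(g)=r(ga)$, as maps $R\to R$;
- the constant function $1$, as a map $0\to R$.

If $F$ preserves finite products, these induce *basic operations* on $F(R)$. For example, $x\mapsto(x(b)(1))_b$ identifies $F_{B,u}(R)$ with the vector lattice $\mathbb R^B$. The constant becomes $u$, and $\rho_a$ acts by $(\rho_ay)(b)=y(a^{-1}b)$.

**Lemma 2.5.1.** *Let $F,F'\colon\mathcal{R}ep^{pl}(G)\to\mathcal{R}ep^{pl}(H)$ preserve finite products. Evaluation at $R$ identifies natural transformations $F\to F'$ with $H$-equivariant PL maps $F(R)\to F'(R)$ that respect the basic operations.*

*Proof.* An equivariant PL map $f\colon R^k\to R$ satisfies $f(r)(g)=f(g^{-1}r)(1)$. By (F1), the right side is a fixed max–min expression in the numbers $r_i(ga)=(\rho_ar_i)(g)$. So the basic morphisms generate all morphisms between powers of $R$, under composition and products.

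A map respecting the basic operations is therefore the same thing as a natural transformation on the full subcategory of the $R^k$. Every representation is a retract of some $R^k$, so such a transformation extends uniquely. ∎

*Proof of Theorem 2.3.2.* Apply Section 2.4 to the functor $V\mapsto F(\mathsf{Fun}(G,V))$ on vector spaces, where PL maps act pointwise and the $H$-action is forgotten. This has two consequences.

First, the map $F(R^k\oplus R^l)\to F(R^k)\oplus F(R^l)$ is bijective. Passing to retracts shows that $F$ preserves finite products.

Second, there is a PL bijection $\mathbb R^n\to F(R)$ under which addition, scalars and maximum become the standard ones, and the constant becomes a vector $u\ge0$.

The operations $F(\rho_a)$ and the group $H$ now give commuting actions of $G$ and $H$ on $\mathbb R^n$. They act by vector lattice automorphisms fixing $u$, hence by nonnegative monomial matrices. Averaging gives an invariant vector with positive entries. After rescaling it to $(1,\dots,1)$, the groups act by permutation matrices, as in [dJW]. A further rescaling on each orbit arranges that $u\in\{0,1\}^n$.

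The coordinates thus form a marked biset $(B,u)$. We have obtained an $H$-equivariant PL bijection $F_{B,u}(R)\to F(R)$ that respects the basic operations, so Lemma 2.5.1 gives $F\cong F_{B,u}$.

For uniqueness, an isomorphism $F_{B,u}\cong F_{B',u'}$ gives an equivariant isomorphism of vector lattices $\mathbb R^B\cong\mathbb R^{B'}$ that sends $u$ to $u'$. Its effect on the coordinate rays is an isomorphism of marked bisets. ∎

**Remark 2.5.2.** The condition $F(0)=0$ cannot be removed by splitting off a constant summand. Take $F(V)=\mathbb R\oplus V$ and $F(f)(t,v)=(t,f_{|t|}(v))$. Its fibers over the points $0$ and $1$ of $F(0)=\mathbb R$ are non-isomorphic functors. We do not classify such families.

### 2.6. What does this tell us?

Linear representations do not determine a group, even as a monoidal category [EG]. In contrast:

**Corollary 2.6.1 (The category knows the group).** *The categories $\mathcal{R}ep^{pl}(G)$ and $\mathcal{R}ep^{pl}(H)$ are equivalent if and only if $G\cong H$. The self-equivalences of $\mathcal{R}ep^{pl}(G)$, up to isomorphism, form the group $\mathrm{Out}(G)$.*

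*Proof.* Equivalences preserve the terminal object $0$. So let $F_{B,u}$ and $F_{C,w}$ be mutually inverse. Their composite belongs to the biset $B\times_HC$, marked by $u(b)w(c)$. By uniqueness, we have $u=w=1$, $B\times_HC\cong G$ and $C\times_GB\cong H$.

An element of $G$ that fixes $b$ also fixes every class $[b,c]$, so it is trivial. In the same way all four actions on $B$ and $C$ are free. Hence $|B||C|=|G||H|$, while $|B|,|C|\ge\max(|G|,|H|)$. So both groups act simply transitively on $B$. Such bisets correspond to isomorphisms $H\to G$ up to inner automorphisms, and the functor is restriction along this isomorphism. ∎

**Corollary 2.6.2 (Which constructions survive?).** *Let $T$ be any functor between the linear representation categories of $G$ and $H$, with $T(0)=0$. Then $T$ extends to PL maps if and only if $T\cong\mathrm{Hom}_G(\mathbb R[B],-)$ for a finite biset $B$. In particular, $\mathrm{Hom}_G(M,-)$ extends if and only if $M$ is a permutation representation.*

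*Proof.* On linear maps, $F_{B,u}$ is $\mathrm{Hom}_G(\mathbb R[B],-)$. This gives one direction.

Conversely, let $F$ extend $T$, and choose an isomorphism $\eta\colon F_{B,u}\to F$. The projections identify $T(V\oplus V)$ linearly with $T(V)^2$. The map $T(+)$ is linear and is the identity on both summands, so it is the usual addition. By naturality, $\eta_V$ is additive. Being continuous, it is linear. The last statement follows from the Yoneda lemma. ∎

**Corollary 2.6.3 (No tensor product).** *Let $\boxtimes$ be a bifunctor on $\mathcal{R}ep^{pl}(G)$ with $V\boxtimes0=0\boxtimes V=0$ for all $V$. Then $V\boxtimes W=0$ for all $V,W$.*

*Proof.* By Theorem 2.3.2, the functor $V\mapsto V\boxtimes V$ preserves direct sums, and so does $\boxtimes$ in each variable. The dimension of $V^2\boxtimes V^2$ is therefore both twice and four times that of $V\boxtimes V$. So $V\boxtimes V=0$ for all $V$. Finally, $V\boxtimes W$ is a retract of $(V\oplus W)\boxtimes(V\oplus W)$. ∎

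## 3. The endomorphisms of one representation

### 3.1. Statement and preparations

Replacing groups by their images, we consider finite subgroups $G\subset\mathsf{GL}(V)$ and $H\subset\mathsf{GL}(W)$. We regard $\mathrm{End}^{pl}_G(V)$ as an abstract monoid.

**Theorem 3.1.1 (The monoid knows the representation).**

(a) *If $\dim V\ge2$, then every isomorphism $\Phi\colon\mathrm{End}^{pl}_G(V)\to\mathrm{End}^{pl}_H(W)$ has the form $\Phi(f)=\theta f\theta^{-1}$, where $\theta\colon V\to W$ is a PL bijection with $\theta G\theta^{-1}=H$.*

(b) *In any dimension, the two monoids are isomorphic if and only if some linear isomorphism $V\to W$ conjugates $G$ to $H$.*

Only part (b) uses the following theorem of de Rham and Rothenberg [dR, Ro]: *if two real representations of a finite group are equivariantly PL homeomorphic, then they are linearly isomorphic.*

Let $M$ and $M'$ be the submonoids of maps fixing the origin of $V$ and $W$, respectively. We need two ways of producing endomorphisms.

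*Extension.* An equivariant PL map $P\to V$ on a compact $G$-stable polyhedron $P\subset V$ extends to an equivariant PL endomorphism with compact image. To see this, triangulate a large cube so that $P$ is a subcomplex in its interior, on whose simplices the map is affine. Send all other vertices to $0$, extend by zero outside the cube, and average over $G$.

*Paths.* For $V\neq0$, fix an invariant inner product and a unit vector $v$ with trivial stabilizer. Use (1) with $\Omega=Gv$. A PL path $\gamma\colon[0,\infty)\to V$ with $\gamma(0)=0$ gives an element of $M$,

$$\tilde\gamma(x)=\sum_{g\in G}g\cdot\gamma(\ell_{gv}(x)),\qquad\text{with }\tilde\gamma(tv)=\gamma(t).$$

In particular $Mv=V$. For $0<t\le\infty$, the path $s\mapsto\min(s,t)v$ gives a retraction $e_t\in M$ onto the star $T_t=\{sgv\mid g\in G,\ 0\le s\le t\}$.

**Lemma 3.1.2.** *A map of sets $k\colon V\to V$ that commutes with $M$ is either zero or an element of $G$.*

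*Proof.* Commuting with the zero map gives $k(0)=0$. Suppose that $k(v)\notin Gv\cup\{0\}$. By extension, some $f\in M$ kills $v$ and fixes $k(v)$. Then $k(v)=fk(v)=kf(v)=0$, a contradiction. So $k(v)=gv$ with $g\in G\cup\{0\}$, and $k(f(v))=f(gv)=gf(v)$ for all $f\in M$. Since $Mv=V$, we get $k=g$. ∎

### 3.2. Recovering the representation

*Proof of Theorem 3.1.1.* Let $\Phi$ be an isomorphism, and write $f'=\Phi(f)$. The constant maps are exactly the elements $c$ with $cf=c$ for all $f$. So $0'$ is constant, with value in $W^H$. Conjugating by a translation, we may assume that $0'=0$. Since $M=\{f\mid f0=0\}$, we then have $\Phi(M)=M'$.

We first dispose of small dimensions. Consider families of nonzero idempotents in $M$ whose pairwise products are zero. Their images are connected and meet pairwise only in $0$. The largest size of such a family is therefore $0$ for $V=0$, it is $1$ for the line with $G=\{\pm1\}$, and it is $2$ for the line with $G=1$.

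If $\dim V\ge2$, there is a family of size three. Take $\Omega$ in (1) to consist of three orbits, and use $x\mapsto\sum_{z\in O}\ell_z(x)z$ for each orbit $O$. This proves (b) when either dimension is at most one. From now on $\dim V,\dim W\ge2$.

Let $S_t$ be the image of the idempotent $e_t'$, and write $e=e_1$.

**Claim 1.** *The polyhedron $S_1$ is compact.*

*Proof of Claim 1.* Since $ee_2\ne e_2$, there is a point $y\in S_2\setminus S_1$. Choose $k\in M$ such that $k'$ fixes $y$ and has compact image, and put $m=e_2k$. Then $m'$ also fixes $y$ and has compact image.

The image of $m$ is a connected $G$-stable subset of $T_2$ containing $0$. It is not contained in $T_1$, since $em=m$ would give $y\in S_1$. So it contains $T_1$. Hence $cm=0$ implies $ce=0$ for $c\in M$. Applying $\Phi$, every element of $M'$ that vanishes on the image of $m'$ also vanishes on $S_1$. By extension, this forces $S_1$ to lie in the image of $m'$. □

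Now bend the legs of $T_1$ while keeping their ends fixed. Choose a nonzero $z\perp v$ and put

$$\gamma(s)=\min(s,1)\,v+\max\big(0,\min(s,1-s)\big)\,z,\qquad d=\tilde\gamma.$$

We take $z$ so small that $\ell_v(\gamma(s))>0$ for $s>0$. Then $de=d$, the map $d$ is injective on $T_1$, and $T_1\cap d(T_1)=\{0\}\cup Gv$ is fixed pointwise by $d$.

For $a,b\in M$ it follows that

$$a(v)=b(v)\iff\text{there is }c\in M\text{ with }ce=ae\text{ and }cd=be.\tag{3}$$

For $\Leftarrow$, evaluate at $v$. For $\Rightarrow$, glue $a$ on $T_1$ to $b\circ(d|_{T_1})^{-1}$ on $d(T_1)$, and extend.

**Claim 2.** *Let $Z=\{w\in S_1\mid d'(w)=w\}$. For $a,b\in M$, we have $a(v)=b(v)$ if and only if $a'=b'$ on $Z$.*

*Proof of Claim 2.* If $c$ is as in (3) and $w\in Z$, then $a'(w)=c'(w)=c'd'(w)=b'(w)$.

For the converse, first apply (3) with $a=b=\mathrm{id}$. This gives $c_0$ such that both $c_0'$ and $c_0'd'$ are the identity on $S_1$. So $d'$ is injective on $S_1$. Moreover, if $w$ and $d'(w)$ both lie in $S_1$, then $d'(w)=c_0'd'(w)=w$. Hence $S_1\cap d'(S_1)=Z$.

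If now $a'=b'$ on $Z$, we can glue $a'$ on $S_1$ to $b'\circ(d'|_{S_1})^{-1}$ on $d'(S_1)$. By Claim 1 the result extends to some $c'\in M'$. Then $c$ is as in (3). □

**Claim 3.** *There is a bijection $\theta\colon V\to W$ with $f'=\theta f\theta^{-1}$ for all $f\in M$, and $\theta G\theta^{-1}=H$.*

*Proof of Claim 3.* For $w\in Z$, define $\theta_w(a(v))=a'(w)$, where $a\in M$. By Claim 2 these maps $V\to W$ are well defined, and together they separate the points of $V$. They satisfy $\theta_wf=f'\theta_w$ for $f\in M$. By symmetry, there is a separating family of maps $\kappa\colon W\to V$ with $\kappa f'=f\kappa$.

We can therefore choose $\theta=\theta_w$ and $\kappa$ so that $\kappa\theta$ is not constant. By Lemma 3.1.2, $\kappa\theta\in G$. Since $\kappa(\theta\kappa)\theta$ is bijective, $\theta\kappa$ is not constant either, so $\theta\kappa\in H$. Thus $\theta$ is bijective. Lemma 3.1.2, applied on both sides, gives $\theta G\theta^{-1}=H$. □

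**Claim 4.** *The path $\phi(t)=\theta(tv)$, $t\ge0$, is PL.*

*Proof of Claim 4.* The polyhedron $S=S_\infty=\theta(T_\infty)$ is a retract of $W$, so it is contractible. Define $\tau\colon S\to[0,\infty)$ by $\tau(\theta(tgv))=t$.

A PL bijection $\sigma$ of $[0,\infty)$ gives the path $s\mapsto\sigma(s)v$, and hence an element of $M$. Its image under $\Phi$ restricts to a PL homeomorphism $\sigma_S$ of $S$. We have $\sigma_S\phi=\phi\sigma$, and the fixed set of $\sigma_S$ is $\tau^{-1}(\mathrm{Fix}\,\sigma)$. Since $\mathrm{Fix}\,\sigma$ can be $[0,t]$ or $\{0\}\cup[t,\infty)$, the function $\tau$ is continuous on $S\setminus\{0\}$.

The fibers of $\tau$ are finite, so $S$ contains no disc. Thus $S$ is a finite tree, possibly with unbounded edges. The maps $\sigma_S$ and the group $H$ together act transitively on $S\setminus\{0\}$, so this set contains no branch point and no leaf. Hence $S$ consists of finitely many polygonal half-lines, its *legs*, which meet only at $0$.

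The scalings $\sigma(t)=\lambda t$ form a divisible group, so they preserve every leg. Therefore $\phi$ takes values in one leg $\Lambda$. Any nonzero point of $\Lambda$ is $h\phi(t)$ for some $h\in H$ and $t>0$. This $h$ preserves $\Lambda$ and has finite order, so it fixes $\Lambda$ pointwise. Thus $\phi$ is onto $\Lambda$.

Now $\tau\colon\Lambda\setminus\{0\}\to(0,\infty)$ is a continuous bijection, hence monotone along the leg. It is increasing because $\phi([0,1])\subset S_1$ is bounded. So $\phi$ is a homeomorphism onto $\Lambda$, and Lemma 2.2.1 applies. □

**Claim 5.** *The map $\theta$ is PL.*

*Proof of Claim 5.* Given $x\in V$, choose $f\in M$ with $f(tv)=tx$ for $t\geq0$. Then $\theta(tx)=f'(\phi(t))$, so $\theta$ is PL on every ray.

Take a $G$-stable convex polytope with $0$ in its interior, and cone off the barycentric subdivision of its boundary. This writes each $x\in V$ as $\sum_if_i(x)$, where $f_i(x)$ is a nonnegative multiple of the barycenter of an $i$-dimensional face. The maps $f_i$ lie in $M$ and take values in finitely many rays, so each $\theta f_i$ is PL. Since the $f_i$ separate points, the graph of $\theta$ is

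$$\{(x,y)\mid f_i'(y)=\theta f_i(x)\text{ for all }i\}.$$

This is a polyhedron. □

It remains to treat endomorphisms $f$ with $a=f(0)\ne0$. Put $\bar f=\theta^{-1}f'\theta$. For every $k\in M$ with $k(a)=0$ we have $kf\in M$, and hence $kf=k\bar f$. By extension, such maps $k$ separate all pairs of points except $\{0,a\}$. So the continuous map $f-\bar f$ takes values in $\{0,\pm a\}$, and is constant.

If this constant were nonzero, then $\{f(x),\bar f(x)\}=\{0,a\}$ for all $x$. By continuity $f$ would be the constant $a$ and $\bar f$ would be $0$, contradicting the injectivity of $\Phi$. This proves (a).

For (b), let $G$ act on $W$ through $g\mapsto\theta g\theta^{-1}$. Then $\theta$ is an equivariant PL homeomorphism, and the theorem of de Rham and Rothenberg provides a linear one. The converse is clear. ∎

## 4. Example: cyclic and dihedral groups

Let $L_k$ be the plane on which a generator of $C_n$ acts by rotation through $2\pi k/n$.

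**Example 4.1.** Let $p$ be prime. Transitive $(C_p,C_p)$-bisets correspond to the $p+3$ subgroups of $C_p\times C_p$. They give the following functors:

- the $p-1$ twists $L_k\mapsto L_{ak}$ by automorphisms;
- the two functors sending $V$ to the vector spaces $V$ and $V^{C_p}$, with trivial action;
- the composites of these two with $\mathsf{Fun}(C_p,-)$.

Each comes with or without biases. Every endofunctor of $\mathcal{R}ep^{pl}(C_p)$ that sends $0$ to $0$ is a direct sum of copies of these $2p+6$ functors. In particular, no functor on PL maps extracts a single nonzero Fourier mode. ◇

**Example 4.2.** All simple rotation representations of all cyclic groups have linear endomorphism ring $\mathbb C$. By Theorem 3.1.1, their PL endomorphism monoids are isomorphic exactly when the rotations have the same order.

The monoid also sees more than the group and its stabilizers. For $C_{11}$, both $L_1\oplus L_2$ and $L_1\oplus L_3$ are free away from $0$ and have linear endomorphism ring $\mathbb C\times\mathbb C$. Their PL monoids are not isomorphic, because $\{\pm a,\pm2a\}=\{\pm1,\pm3\}$ has no solution modulo $11$. ◇

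**Example 4.3.** Invertible maps are not enough in Theorem 3.1.1. Let the dihedral group of order $2n$, with $n\ge3$, act on the plane. An equivariant homeomorphism preserves each mirror, so after multiplication by $\pm1$ it preserves each chamber and each wall. The group of units of the monoid is thus the product of $\{\pm1\}$ with the group of PL bijections of a quadrant that preserve both edges. This does not depend on $n$. ◇

**Example 4.4.** Theorem 3.1.1(b) fails for continuous maps. Cappell and Shaneson [CS] found non-isomorphic representations of certain cyclic groups $C_{4q}$ that are equivariantly homeomorphic. Add the same large number of copies of $L_1$ to both. The resulting monoids of continuous equivariant self-maps are isomorphic.

However, a linear conjugacy between the two matrix groups would have to preserve the most frequent summand $L_1$. It would then induce the automorphism $\pm1$ of $C_{4q}$, which fixes all real characters. The original representations would be isomorphic, and they are not. ◇
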